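\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\tilde{\mathcal O}}\newcommand{\Oc}{\mathcal O}
\newcommand{\Uc}{\mathcal U}\newcommand{\Xc}{\mathcal X}\newcommand{\Sc}{\mathcal S}\newcommand{\Gc}{\mathcal G}
\newcommand{\x}{\mathbf x}\newcommand{\z}{\mathbf z}\newcommand{\w}{\mathbf w}\newcommand{\e}{\mathbf e}
\newcommand{\ub}{\mathbf u}\newcommand{\vb}{\mathbf v}\newcommand{\f}{\mathbf f}\newcommand{\ab}{\mathbf a}\newcommand{\g}{\mathbf g}
\newcommand{\A}{\mathbf A}\newcommand{\V}{\mathbf V}\newcommand{\Hb}{\mathbf H}\newcommand{\Pb}{\mathbf P}
\newcommand{\Lb}{\mathbf L}\newcommand{\Q}{\mathbf Q}\newcommand{\Y}{\mathbf Y}\newcommand{\Cb}{\mathbf C}
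\newcommand{\Gb}{\mathbf G}\newcommand{\Ob}{\mathbf O}\newcommand{\Bb}{\mathbf B}
\newcommand{\tb}{\boldsymbol\theta}\newcommand{\vt}{\boldsymbol\vartheta}\newcommand{\Sg}{\boldsymbol\Sigma}
\newcommand{\xib}{\boldsymbol\xi}\newcommand{\zb}{\boldsymbol\zeta}\newcommand{\rb}{\boldsymbol\rho}\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\ip}[1]{\langle #1\rangle}\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\spn}{span}

\title{Distributed Linear and Kernel Bandits with Adversarial Contexts:\\ Linear Communication and a Shared Dictionary Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that cooperate for $T$ rounds on a contextual bandit with adversarial contexts and rewards that are linear in known, possibly infinite-dimensional, features. Existing algorithms with near-centralized regret have communication cost cubic in the dimension $d$, or in the information gain $\gamma$, and superlinear in $N$. We show that linear dependence is enough. In our method, DisDN, the whole network announces $\Ot(\gamma)$ contexts, and each agent otherwise exchanges $\Ot(\gamma)$ bits over the entire horizon. In $\R^d$, if a context can be named with $b$ bits and $T\ge dN$, this gives regret $\Ot(\sqrt{dNT})$ with $\Ot(d(N+b))$ broadcast bits or $\Ot(dNb)$ point-to-point bits. So the optimal cost $\Ot(dN)$ known for stochastic contexts extends to adversarial ones under broadcast whenever $N\ge d$, and without broadcast whenever contexts have short names. For standard kernels, the cost falls from $\Ot(\gamma^3N^2)$ to $\Ot(\gamma N)$, even against an adaptive adversary. We prove matching lower bounds for linear bandits in both models, and for Mat\'ern kernels with a fixed number of arms. Finally, we determine the regret--communication trade-off of linear bandits under broadcast, up to logarithmic factors.
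\end{abstract}

\section{INTRODUCTION}
A contextual bandit learner is shown a set of actions in each round, picks one, and observes the reward of that action alone. Recommendation and treatment assignment are typical applications. Linear and kernel models make the problem tractable by letting feedback from one context inform decisions in others.

When many agents face the same reward function, pooling their observations speeds up learning. Pooling takes communication, and a central question is how little communication suffices to match a learner that sees all the data. \citet{amani} answered it for linear rewards and contexts drawn i.i.d.\ from a known distribution: $\tilde\Theta(dN)$ bits. For adversarial contexts they noted that the best known cost was $\Oc(d^3N^{1.5})$, and they asked for optimal algorithms and lower bounds.

The difficulty is that an adversary can reveal one new direction at a time. The shared estimate must then be revised about $d$ times, and merely exchanging one vector per revision costs each agent $d^2$ numbers. In this paper, we show that polylogarithmically many numbers per agent and per revision suffice on average, provided the agents share a small dictionary of contexts. We also show that neither these numbers nor the dictionary can be avoided.

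\textbf{Notation.} Vectors and matrices are bold, $[N]=\{1,\dots,N\}$, $\norm{\x}_\A^2=\x^\top\A\x$, and $\preceq$ is the semidefinite order. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in bits. We put $n=NT\ge4$ and $h=\lceil\log_2n\rceil+1$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\Ot$ and $\tilde\Theta$ hide factors polylogarithmic in $n$ and the number of arms $K$.

\subsection{Problem formulation}
Feature vectors belong to a known subset $\Uc$ of the unit ball of a Hilbert space. In round $t\in[T]$, agent $i\in[N]$ privately receives a decision set $\Xc_t^i\subset\Uc$ with at most $K$ elements. All agents then simultaneously play some $\x_t^i\in\Xc_t^i$ and privately observe a reward $y_t^i$.

\begin{assumption}
There is an unknown $\tb_*$ with $\norm{\tb_*}\le1$. Each arm $\x$ of each decision set comes with a reward distribution on $[-1,1]$ with mean $\ip{\tb_*,\x}$, and rewards are drawn independently from these distributions.
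\end{assumption}

An \emph{oblivious} adversary fixes the decision sets and reward distributions in advance. An \emph{adaptive} one may base them on everything that happened in earlier rounds, including messages and coin tosses.

After each round, the agents and a server communicate without delay in a fixed schedule of $n^{\Oc(1)}$ slots. The owner of a slot may stay silent. A message is charged for its bits, including a header that states its slot and length, so timing carries no free information. In the \emph{broadcast} model, everyone hears each message and it is charged once. In the \emph{point-to-point} model, each message travels between the server and one agent. Our lower bounds also allow shared randomness, and communication between seeing a decision set and acting.

Two quantities describe $\Uc$. Let $\Uc_0\subset\Uc$ be a smallest $1/n$-net of $\Uc$, assumed finite, and let $\lambda\in[1,n]$ be a tuning parameter. The \emph{description length} and the \emph{information gain} are
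\[
b=\max\{1,\log_2|\Uc_0|\},\qquad
\gamma=\max\Big\{1,\ \sup_{\x_1,\dots,\x_n\in\Uc}\log\det\Big(I+\lambda^{-1}\sum_s\x_s\x_s^\top\Big)\Big\}.
\]
In $\R^d$ we have $\gamma=\Ot(d)$ and $b=\Ot(d)$. Let $\Uc_{d,k}$ be the set of vectors in the unit ball of $\R^d$ with at most $k$ nonzero entries. It has $b\le k\log_2(3dn)$. A H\"older continuous kernel on a cube of fixed dimension has $b=\Oc(\log n)$.

\paragraph{Goal.} The regret is
\[
R_T=\E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_{\x\in\Xc_t^i}\ip{\tb_*,\x}-\ip{\tb_*,\x_t^i}\Big).
\]
The cost of an algorithm is the largest expected number of bits charged on any instance. We seek the least cost at which $R_T$ matches, up to logarithms, the regret of one learner playing $NT$ rounds.

\paragraph{A motivating example.} Regional servers recommend items from a common catalogue, using a shared $d$-dimensional embedding of (user segment, item) pairs. Demand differs between regions and shifts with the news, so no fixed distribution describes the contexts. Yet a pair is named by a few dozen bits however large $d$ is. Here $b$ is small, and our cost is $\Ot(dN)$ in either communication model.

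\subsection{Contributions}
Table~\ref{tab} compares our guarantees with earlier ones.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{|l|l|l|l|l|}\hline
Setting&Algorithm&Regret&Communication cost&Lower bound\\\hline
Linear, i.i.d.&\citet{amani}&$\sqrt{dNT}$&$dN$&$dN$\\\hline
Linear, adaptive&\citet{wang}&$d\sqrt{NT}$&$d^3N^{1.5}$&\\
Linear, oblivious&\citet{fan}&$\sqrt{dNT}$&$\min\{d^3N^2,d^{3.5}N^{1.5}\}$&\\
Kernel, adaptive&\citet{li}&$\gamma\sqrt{NT}$&$\gamma^3N^2$&\\\hline
Linear, oblivious&\textbf{This work}, broadcast&$\sqrt{dNT}$&$d(N+b)$&$d(N+b)$\\
Linear, oblivious&\textbf{This work}, point-to-point&$\sqrt{dNT}$&$dNb$&$dNb$\\
Kernel, oblivious&\textbf{This work}, either model&$\sqrt{\gamma NT}$&$\gamma N$&\\
Kernel, adaptive&\textbf{This work}, either model&$\sqrt{\min\{K,\gamma\}\gamma NT}$&$\gamma N$&$\gamma N$ (Mat\'ern, fixed $K$)\\\hline
\end{tabular}
\caption{Logarithmic factors are omitted, and our rows assume $T\ge\gamma N$. The kernel rows take $b=\Oc(\log n)$. Each message of \citet{fan} is counted as $d^2$ numbers. Corollaries~\ref{cor:lin} and~\ref{cor:mat} state the lower bounds precisely.}\label{tab}
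\end{table}

\paragraph{DisDN.} Our main contribution is a way to track a regression estimate over an adversarial distributed stream (Theorem~\ref{thm:track}). It matches centralized ridge regression up to logarithms, both in pointwise confidence intervals and in cumulative prediction error. It announces $\Ot(\gamma)$ contexts and otherwise uses $\Ot(\gamma)$ bits per agent. Standard exploration rules then give the bandit bounds in the table (Theorem~\ref{thm:main}).

\paragraph{Minimax lower bounds.} Theorem~\ref{thm:lb1} shows that with $B$ bits the network learns no faster than $1+B/d$ agents with pooled data, even under broadcast. Theorem~\ref{thm:lb2} shows that the cost of the dictionary is necessary at every description length.

\paragraph{The regret--communication trade-off.} For arbitrary vectors in $\R^d$ and $B$ broadcast bits, the minimax regret is $\tilde\Theta(\sqrt{dNT}+dN\sqrt{T/B})$ once $B$ exceeds $d^2$ by a polylogarithmic factor. It is $\tilde\Theta(N\sqrt{dT})$ when $B\le cd^2$ (Corollary~\ref{cor:curve}).

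\section{RELATED WORK}
\paragraph{Distributed linear bandits.} Cost nearly linear in $dN$ is known for fixed action sets \citep{wang,salgia} and for stochastic contexts \citep{amani}. With adversarial contexts, \citet{wang,dubey,he,fan} synchronize Gram matrices whenever a determinant has grown enough. \citet{yang} send sketches of these matrices. Their cost bound is still at least quadratic in $d$ per agent, and their regret depends on the spectral tail.

\paragraph{Distributed kernel bandits.} The closest algorithm to ours is that of \citet{li}, which builds on the Nystr\"om bandits of \citet{calandriello}. Their agents also share a dictionary. At each synchronization they resample it and exchange a full matrix of embedded statistics. Our dictionary only grows, we exchange no matrices, and a typical update involves very few dictionary elements.

\paragraph{Sampling and distributed least squares.} We build the dictionary by online row sampling \citep{cohen}. \citet{goranci} proved that this method withstands adaptive streams, and we include a short dimension-free proof for completeness. Preconditioning with sampled rows is standard \citep{rudi}, and \citet{ghadiri} study its bit cost for a single static regression problem. The binary-counter schedule goes back to \citet{bentley}. What is new here is to confine each dyadic update to the directions sampled in its own block, and to prove that this preserves statistical accuracy. Our exploration rules are those of \citet{auer,chu} and of \citet{fr,foster}.

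\paragraph{Lower bounds on communication cost.} The $\Omega(dN)$ bound of \citet{amani} adds up the bits received by each agent, so it does not cover broadcast. \citet{li} give a bound of order $N$, up to logarithms, for the Gaussian kernel. Our Theorem~\ref{thm:lb1} adapts the Fisher information method of \citet{barnes} to regret. Theorem~\ref{thm:lb2} reduces from a two-party problem, which we analyse with the tools of \citet{bjks} and \citet{bbcr}.

\section{LOWER BOUNDS ON COMMUNICATION COST}
Call $\Uc$ \emph{$(D,\Delta_0)$-rich} if it contains vectors $\x_1^\pm,\dots,\x_D^\pm$ such that, for every $\mub\in[-\Delta_0,\Delta_0]^D$, some $\tb$ of norm at most one has $\ip{\tb,\x_j^\pm}=\pm\mu_j$ for all $j$. The signed basis vectors make $\Uc_{d,k}$ $(d,d^{-1/2})$-rich.

\begin{theorem}\label{thm:lb1}
Let $\Uc$ be $(D,\Delta_0)$-rich and $T\ge D$. For any algorithm with cost at most $B$ in either model, there is an oblivious instance with $K=2$ on which
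\[
R_T\ge c\min\big\{NT\Delta_0,\ N\sqrt{DT/N_B}\big\},\qquad N_B=\min\{N,1+B/D\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lb2}
There are constants $k_0,c>0$ with the following property. Let $\Uc=\Uc_{d,k}$, $k_0\le k\le d$ and $T\ge d^5$. Suppose that on every instance, the expected number of bits an agent sends or hears, averaged over agents, is at most $c\,dk$. Then $R_T\ge cN\sqrt{dT}$ on some oblivious instance with $K=2$.
\end{theorem}

Both proofs use that a list of messages with expected cost $\ell$ has entropy at most $2\ell+1$. To see this, prefix the list by its length in unary.

\subsection{Proof of Theorem~\ref{thm:lb1}}
\paragraph{The construction.} Let $\tau=\lfloor T/D\rfloor$ and $\Delta=\min\{\Delta_0,(32\tau N_B)^{-1/2}\}$. Draw $\mub$ uniformly from $[-\Delta,\Delta]^D$. In the first $D\tau$ rounds, each agent sees each set $\{\x_j^+,\x_j^-\}$ exactly $\tau$ times. Each time, $\x_j^\pm$ pays $\pm Y$ for a fresh sign $Y$ with mean $\mu_j$. Let $Y^i$ collect the signs of agent $i$, and let $\Pi$ list all messages of these rounds.

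\paragraph{Information in the messages.} Fix $\mub$ and the algorithm's coins. The event $\{\Pi=\pi\}$ is an intersection of $N$ events, the $i$-th depending only on $Y^i$. Let $p_i(\pi)$ be the probability of the $i$-th. Then $\Pp(\Pi=\pi)=\prod_ip_i(\pi)$, and the $Y^i$ are independent given $\Pi$.

Let $\g^i=\nabla_{\mub}\log\Pp_{\mub}(Y^i)$ and $\bar\g^i=\E[\g^i\mid\Pi]$. Coordinate $j$ of $\g^i$ is a sum of $\tau$ independent terms $(Y-\mu_j)/(1-\mu_j^2)$, and $|\mu_j|\le1/2$. By Jensen's inequality and Hoeffding's lemma,
\[
p_i(\pi)\,e^{\ip{\ab,\bar\g^i(\pi)}}\le\E e^{\ip{\ab,\g^i}}\le e^{\tau\norm\ab^2}\qquad\text{for all }\ab.
\]
Optimizing over $\ab$ gives $\norm{\bar\g^i(\pi)}^2\le4\tau\log(1/p_i(\pi))$. Also $\E\norm{\bar\g^i}^2\le\E\norm{\g^i}^2\le2\tau D$. Therefore
\[
\sum_i\E\norm{\bar\g^i}^2\le\min\{4\tau H(\Pi),\,2\tau DN\}.
\]

Agent $i$'s actions are functions of $(\Pi,Y^i)$, whose score is $\g^i+\sum_{l\ne i}\bar\g^l$. These summands are orthogonal in $L^2$: conditional independence reduces each cross term to $\E\ip{\g^l,\g^{l'}}=0$. Let $F_{ij}$ be the Fisher information of $(\Pi,Y^i)$ about $\mu_j$. Averaging over the coins gives
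\[
\E\sum_jF_{ij}\le2\tau D+\min\{4\tau(2B+1),2\tau DN\}\le8\tau DN_B.
\]

\paragraph{Bayesian regret.} Negating $\mu_j$ changes the law of $(\Pi,Y^i)$ by at most $\delta_{ij}=\frac12\int_{-\Delta}^\Delta\sqrt{F_{ij}}\,d\mu_j$ in total variation. This bound does not depend on $\mu_j$. Its average over $j$, $\mub$ and the coins is at most $\Delta\sqrt{8\tau N_B}\le1/2$. In a round with the $j$-th set, the probabilities of a wrong action under $\mu_j$ and $-\mu_j$ sum to at least $1-\delta_{ij}$, and a wrong action costs $2|\mu_j|$. So the Bayesian regret is at least
\[
\tau\sum_{i,j}\E|\mu_j|\;\E(1-\delta_{ij})\ge ND\tau\Delta/4\ge NT\Delta/8.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lb2}}
We begin with a two-party problem, in which Alice holds $W$, Bob holds $Z$, and they must guess the signs $s_j$. The lemma is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
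Let $D\ge20$, $J=\lfloor D/20\rfloor$ and $0<\kappa\le1/(3D)$. Let $W=(\w_1,\dots,\w_J)$ be a uniformly random orthonormal system in $\R^D$. Given $W$, draw the entries of $Z=(\z_1,\dots,\z_J)$ independently as
\begin{equation}\label{eq:z}
\z_j=\ab_j+\kappa s_j\w_j,
\end{equation}
where $\ab_j$ is a uniform unit vector orthogonal to $\w_j,\dots,\w_J$ and $s_j$ is an independent uniform sign. Let $\Pi$ be discrete, with $\Pp(\Pi=\pi\mid W,Z)=f_\pi(W)f'_\pi(Z)$. If guesses $\hat s_j(\Pi)$ have average error probability $\mathrm{err}$, then
$H(\Pi)\ge\frac{JD}{48}(0.89-2\,\mathrm{err})_+^2$.
\end{lemma}

Protocol transcripts have this product form once the public randomness is fixed. The bound is convex in $\mathrm{err}$, so it also holds with public randomness.

\paragraph{The construction.} Put $D=k-1$, $G=\lfloor(d-1)/D\rfloor$ and $\tau=\lfloor T/(GJ)\rfloor$, so that $GJ=\Theta(d)$. Put $\Delta=c_1\sqrt{d/T}$ and $\kappa=4000d\Delta$. Since $T\ge d^5$, a small constant $c_1$ ensures $\Delta\sqrt\tau\le1/20$ and $\kappa\le1/(3D)$.

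Reserve one coordinate and form $G$ groups of $D$ further coordinates. Independently for each group $g$, draw a system $W$ as in Lemma~\ref{lem:two}, and an independent $\vt_g\sim\mathcal N(0,I_D)$ conditioned on $\norm{\vt_g}\le10\sqrt D$. Set
\[
\tb_*=(1,\vt_1,\dots,\vt_G,\mathbf 0)/(20\sqrt d).
\]
The groups are played in order, each for $J$ phases of $\tau$ rounds. For phase $j$ of group $g$, draw for each agent its own $\z_j$ from \eqref{eq:z} and its own uniform sign $\sigma_j$. Throughout the phase, the agent's decision set is $\{\x,-\x\}$, where
\[
\x=\big(\kappa\sigma_j/10-\ip{\vt_g,\z_j},\ \z_j\text{ placed in group }g\big)/(20\sqrt d).
\]
Then $\x\in\Uc_{d,k}$, $\norm{\tb_*}\le1$ and $\ip{\tb_*,\x}=\sigma_j\Delta$. Rewards are signs. Leftover rounds are arbitrary.

\paragraph{Reduction from the two-party problem.} Let $B_{ig}$ be the expected number of bits that agent $i$ sends or hears during group $g$. Suppose that the agent plays the wrong arm in an expected fraction at most $1/5$ of these rounds. We claim that $B_{ig}\ge cD^2$.

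Make public the history of earlier groups, the algorithm's coins, $\vt_g$, and fresh uniform signs $\chi_1,\dots,\chi_J$. Bob simulates agent $i$ from $Z$, drawing its signs $\sigma_j$ and its rewards. Alice simulates the server and all other agents from $W$. They exchange exactly the messages that agent $i$ sends or hears. This \emph{main run} has the true law.

For each $j$, they also rewind to the start of phase $j$ and play a \emph{side run} of that phase, with $\vt_g$ replaced by $\vt'=\vt_g+\chi_j\w_j/10$. Earlier contexts are unaffected, because every agent's $\z_l$ with $l<j$ is orthogonal to $\w_j$. Alice knows $\vt'$ and generates her agents' contexts from it. Bob does not know $\vt'$. He uses the first coordinate
\[
-\ip{\vt_g,\z_j}=\kappa\chi_js_j/10-\ip{\vt',\z_j},
\]
which gives the correct context for $\vt'$ with the sign $\sigma_j=\chi_js_j$. He feeds agent $i$ fair coins as rewards. In a side run, each party falls silent rather than send more than $20B_{ig}/J$ bits. Finally, Bob picks a uniform round of the side run. If the agent played $\pm\x$ there, he announces $\hat s_j=\pm\chi_j$. This guess is correct exactly when the agent played the optimal arm for $\vt'$.

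The sign $\chi_js_j$ is uniform and independent of $(W,Z)$. So a side run differs from a true run in only three ways.
\begin{itemize}
\item Given $W$, $\chi_j$, and all the vectors $\z$ and signs, the law of $\vt'$ is within $0.07$ of the prior in total variation. The Gaussian shift contributes $0.05$, and the two conditionings contribute $0.01$ each.
\item Bob's fair coins contribute at most $\Delta\sqrt\tau\le0.05$, by Pinsker's inequality.
\item In a true run, the cap binds with probability at most $0.05$ on average over $j$, by Markov's inequality.
\end{itemize}
Hence $\mathrm{err}\le0.2+0.17=0.37$. The main run, the side runs and the guesses have total entropy at most $82B_{ig}+2J+1$. Lemma~\ref{lem:two} now gives the claim, provided $k_0$ is large.

\paragraph{Bayesian regret.} By hypothesis, the average of $B_{ig}$ over pairs $(i,g)$ is at most $c\,dk/G\le CcD^2$. If $c$ is small, the claim shows that at least half of the pairs have error fraction above $1/5$. Each error costs $2\Delta$, so the Bayesian regret is at least $NGJ\tau\Delta/5\ge NT\Delta/10$.\qed

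\section{AN OPTIMAL ALGORITHM FOR ADVERSARIAL CONTEXTS}
We now present \emph{Distributed Dyadic Nystr\"om regression} (DisDN), together with two bandit algorithms built on it.

\subsection{Overview}
Agents replace each arm by a nearest point of $\Uc_0$, which changes the total regret by at most $2$. We therefore work in the finite-dimensional span of $\Uc_0$, and project $\tb_*$ onto it. The samples of a round are processed in the order of the agents. This gives a stream of at most $n$ samples
\[
y_s=\ip{\tb_*,\x_s}+\eta_s+\omega_s,
\]
where $\eta_s$ is the centered reward noise and $|\omega_s|\le1/n$ is the rounding error.

\paragraph{The dictionary.} The owner of a sample \emph{posts} its feature vector to everyone with probability proportional to its estimated leverage. Let $\z_m$ be the $m$-th posted vector and $s_m$ its position in the stream. The posted vectors define a public matrix $\A_m$ that approximates the regularized Gram matrix of all the data. Let $m(s)$ be the number of postings before sample $s$.

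\paragraph{Dyadic updates.} A new estimate $\tb_m$ is computed after each posting. Refitting in the span of the whole dictionary would cost each agent $m$ numbers. Fitting a one-dimensional correction to $\tb_{m-1}$ would be cheap, but its errors could compound over the updates. DisDN follows a binary counter instead. Let $m^-$ be $m$ with its lowest nonzero binary digit cleared, and define
\[
I_m=\{s:s_{m^-}<s\le s_m\},\qquad \Sc_m=\A_{m^-}^{-1}\spn\{\z_j:m^-<j\le m\}.
\]
We set $\tb_m=\tb_{m^-}+\ub$, where $\ub$ approximately minimizes
\begin{equation}\label{eq:obj}
F_m(\ub)=\norm\ub_{\A_{m^-}}^2+\sum_{s\in I_m}v_s\big(y_s-\ip{\tb_{m^-}+\ub,\x_s}\big)^2\qquad\text{over }\ub\in\Sc_m.
\end{equation}
Each estimate is then at most $h$ corrections away from zero, and the corrections have average dimension at most $h$.

The weights $v_s$ are governed by a parameter $r\in[1,N]$. In the main case $r=1$ they all equal one. Larger $r$ lets most agents sit out an update, which yields the trade-off. In Algorithm~\ref{alg}, $I_m^i$ is the part of $I_m$ owned by agent $i$. The constant $c_0$ is small, and $C_1$ and then $C_0$ are chosen large.

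\begin{algorithm}[t]
\caption{DisDN}\label{alg}
\DontPrintSemicolon
\KwIn{$\lambda\in[1,n]$, $r\in[1,N]$}
\textbf{Initialization:} $\epsilon=(c_0/h)^2$, $q=C_0h^6$, $m=0$, $s_0=0$, $\A_0=\lambda I$, $\tb_0=\mathbf 0$\;
\For{each sample $s$}{
Its owner posts $\x_s$ with probability $p_s=\min\{1,q\norm{\x_s}^2_{\A_m^{-1}}\}$.\;
\If{$\x_s$ is posted}{
Increase $m$ by one. Set $s_m=s$, $\z_m=\x_s$, $\A_m=\A_{m-1}+\z_m\z_m^\top/p_s$.\;
Each agent $i$ independently takes part with probability $\pi_i=\min\{1,\frac1r+q\sum_{s'\in I_m^i}\norm{\x_{s'}}^2_{\A_m^{-1}}\}$. Its samples get weight $v_{s'}=1/\pi_i$ if it takes part, and $0$ otherwise.\;
Everyone computes the same $\A_m$-orthonormal basis $(\f_j)$ of $\Sc_m$ and sets $\ub=\mathbf 0$.\;
\For{$C_1h$ iterations}{
For each $j$, participant $i$ sends $\sum_{s'\in I_m^i}v_{s'}\ip{\f_j,\x_{s'}}(y_{s'}-\ip{\tb_{m^-}+\ub,\x_{s'}})$, rounded to a multiple of $n^{-3}$ and clipped to $[-n^{C_1},n^{C_1}]$.\;
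The server announces the sums $g_j$. Everyone sets $\ub\leftarrow\ub+\sum_j(g_j-\f_j^\top\A_{m^-}\ub)\f_j$.\;
}
Set $\tb_m=\tb_{m^-}+\ub$.\;
}}
\end{algorithm}

\paragraph{DisDN-UCB, for oblivious adversaries.} Run $h$ copies of DisDN, called layers, and let $(\tb^l,\A^l)$ be the current state of layer $l$. Let $\beta$ be as in Theorem~\ref{thm:track}(b) with $\delta=1/(Kn^3)$. An agent passes its decision set through the layers $l=1,\dots,h$ as follows.
\begin{itemize}
\item If a surviving arm has $\beta\norm\x_{(\A^l)^{-1}}>2^{-l}$, it plays the first such arm and gives the sample to layer $l$ only.
\item Otherwise it removes the arms whose value $\ip{\tb^l,\x}$ is more than $2^{1-l}$ below the best surviving value, and moves to the next layer.
\end{itemize}
After layer $h$, it plays any survivor and discards the sample.

\paragraph{DisDN-LD, for adaptive adversaries.} Run one copy with $r=1$ and give it every sample. Let $\bar K=\min\{K,2\gamma\}$ and $\alpha=\sqrt{\bar Kn/(\lambda+\gamma)}$. An agent samples its arm from a distribution $p$ on its decision set that maximizes
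\begin{equation}\label{eq:ld}
\E_{\x\sim p}\ip{\tb_m,\x}+\alpha^{-1}\log\det\Gb_p,\qquad\Gb_p=\tfrac\lambda nI+\E_{\x\sim p}\,\x\x^\top .
\end{equation}

\subsection{Theoretical Results for DisDN}
The two theorems are proved in Appendices~\ref{app:track} and~\ref{app:main}, and the corollaries in Appendix~\ref{app:cor}.

\begin{theorem}\label{thm:track}
Run DisDN on a possibly adaptive stream of at most $n$ samples. There is an event $\Gc$ of probability at least $1-n^{-3}$ such that the following hold.
\begin{enumerate}
\item[(a)] On $\Gc$, $\Ot(\gamma)$ vectors are posted, and each agent exchanges $\Ot(\gamma)$ further bits with the server. The cost is $\Ot(\gamma b+\gamma\min\{N,N/r+\gamma\})$ under broadcast and $\Ot(\gamma Nb)$ point-to-point.
\item[(b)] Suppose that some $\sigma$-field determines all the $\x_s$, their owners and the coins, and that given this $\sigma$-field the $\eta_s$ are independent, centered, and each confined to an interval of length $2$. Fix $\x$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $\Gc$ fails or, for all $m$,
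\[
|\ip{\x,\tb_m-\tb_*}|\le\beta\norm\x_{\A_m^{-1}},\qquad\beta=C\big(\sqrt\lambda+h+\sqrt{rh\log(n/\delta)}\big).
\]
\item[(c)] Suppose that $r=1$ and that, given the past and $\x_s$, each $\eta_s$ is centered with variance at most one. Then
\[
\E\sum_s\Big(\ip{\x_s,\tb_{m(s)}-\tb_*}^2+\tfrac\lambda n\norm{\tb_{m(s)}-\tb_*}^2\Big)=\Ot(\lambda+\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Against an oblivious adversary, DisDN-UCB has
\[
R_T=\Ot\big(\sqrt{(\lambda+r)\gamma NT}+\gamma N\big).
\]
Against an adaptive adversary, DisDN-LD has
\[
R_T=\Ot\big(\sqrt{\min\{K,\gamma\}(\lambda+\gamma)NT}+\gamma N\big).
\]
Both obey the cost bounds of Theorem~\ref{thm:track}(a). In particular, they use $\Ot(\gamma(N+b))$ broadcast bits or $\Ot(\gamma Nb)$ point-to-point bits.
\end{theorem}

Table~\ref{tab} takes $\lambda=r=1$. The term $\gamma N$ arises only because agents act simultaneously, and it is dominated once $T\ge\gamma N$.

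\begin{corollary}[Linear bandits]\label{cor:lin}
Let $\Uc=\Uc_{d,k}$ with $k_0\le k\le d$, let $K\ge2$ and $T\ge\max\{d^5,dN\}$, and let the adversary be oblivious. Regret $\Ot(\sqrt{dNT})$ is attainable with $\Ot(d(N+k))$ broadcast bits or $\Ot(dNk)$ point-to-point bits. Conversely, for $1\le\Lambda\le c\sqrt N$, worst-case regret at most $\Lambda\sqrt{dNT}$ requires $\Omega(dN/\Lambda^2+dk)$ and $\Omega(dNk)$ bits, respectively.
\end{corollary}

\begin{corollary}[Trade-off]\label{cor:curve}
In the setting of Corollary~\ref{cor:lin} with $k=d$, the minimax regret with $B$ broadcast bits is
\[
\tilde\Theta(N\sqrt{dT})\ \text{ if }B\le cd^2,\qquad
\tilde\Theta\big(\sqrt{dNT}+dN\sqrt{T/B}\big)\ \text{ if }B\ge d^2h^C.
\]
\end{corollary}

\begin{corollary}[Mat\'ern kernels]\label{cor:mat}
Let $\Uc$ be the feature set of the Mat\'ern-$\nu$ kernel on $[0,1]^p$, fix $K\ge2$, and let constants depend on the kernel and on $K$. Put $D=\lceil n^{p/(2\nu+2p)}\rceil$ and assume $T\ge DN$. For $\lambda=D$ we have $\gamma=\Ot(D)$, and DisDN-LD has regret $\Ot(\sqrt{DNT})$ with $\Ot(DN)$ point-to-point bits. Every algorithm has worst-case regret $\Omega(\sqrt{DNT})$. If $\Lambda\ge1$ and $N\ge C\Lambda^C$, then worst-case regret at most $\Lambda\sqrt{DNT}$ requires $DN/(C\Lambda^C)$ bits, even under broadcast.
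\end{corollary}

\subsection{Proof Sketch of Theorem~\ref{thm:track}}
A vector that is $\A_{m^-}$-orthogonal to $\Sc_m$ is orthogonal to every vector posted in the block. It therefore has the same norm under $\A_{m^-}$ and $\A_m$. Both matrices approximate true Gram matrices, so the block contains almost no information along this vector. Confining the update to $\Sc_m$ thus changes the exact ridge update by a relative error of only $1/h$. Along a chain of at most $h$ updates these errors compound to a constant factor, which gives (b).

For (c), the optimal value of the noise-free ridge objective is additive when a block is split in two and updates are exact. With our updates, the square root of the sum of these values grows by a factor $1+1/h$, plus a noise term, from one level of the dyadic tree to the next. At the root the sum is at most $\lambda$. At the leaves it controls the cumulative prediction error.

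\subsection{DisDN without a Server}
The server only relays postings and adds numbers. On any connected network without latency, both tasks can be done along a spanning tree, and the sums are exact. Theorem~\ref{thm:main} then holds with $\Ot(\gamma b)$ expected bits on each tree edge. Neither lower-bound proof uses the topology. So the point-to-point conclusions of Corollaries~\ref{cor:lin} and~\ref{cor:mat} hold on every such network.

\section{CONCLUSION}
We showed that adversarial contexts add one item to the communication needed for stochastic contexts: naming $\Ot(\gamma)$ of the contexts. This answers the question of \citet{amani} up to logarithmic factors, for $T\ge\max\{d^5,dN\}$, in both communication models. It also gives kernel bandits a cost linear in $N$ and $\gamma$. The logarithmic factors are large (of order $\log^{10}n$ in the cost) and we have not evaluated the algorithms empirically. Reducing these factors, treating short horizons and network latency, and finding the optimal cost for kernels with many arms remain open.

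\appendix
\section{PROOF OF LEMMA~\ref{lem:two}}\label{app:two}
\paragraph{Isolating one index.} Let $E_j=(\z_{<j},\w_{>j})$. The law of $\z_l$ given $W$ depends only on $\w_{\ge l}$. Hence $\z_j$ is independent of $\w_{<j}$ given $(\w_j,E_j)$, and $\z_{>j}$ is independent of $(\w_{\le j},\z_j)$ given $E_j$. Expand $I(\Pi;Z\mid W)$ by the chain rule in increasing order, and $I(\Pi;W\mid Z)$ in decreasing order. These independences allow us to drop $\w_{<j}$ and $\z_{>j}$ from the conditioning, so
\begin{equation}\label{eq:ds}
2H(\Pi)\ge I(\Pi;Z\mid W)+I(\Pi;W\mid Z)\ge\sum_j\big[I(\Pi;\z_j\mid\w_j,E_j)+I(\Pi;\w_j\mid\z_j,E_j)\big].
\end{equation}
They also show that, for fixed $E_j$, the law of $\Pi$ given $(\w_j,\z_j)$ still has product form.

Let $U$ be the span of the vectors in $E_j$. Then $\dim U<J$ and $\w_j\perp U$. Write $\z_j=\z^\parallel+\z$ with $\z^\parallel\in U$ and $\z\perp U$, and put $\w=\w_j$, $s=s_j$. As $\z^\parallel$ is a function of $(\z_j,E_j)$, conditioning on it as well cannot increase the $j$-th term of \eqref{eq:ds}. Moreover, $\z^\parallel$ is the projection of $\ab_j$ onto $U$. So $(E_j,\z^\parallel)$ is independent of $s$, and $\E\norm{\z^\parallel}^2\le J/(D-J)\le1/19$. Thus $\norm{\z^\parallel}^2\le1/2$ with probability at least $0.89$.

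Fix such a value of $(E_j,\z^\parallel)$. Then $\norm\w=1$, $\norm\z^2=1+\kappa^2-\norm{\z^\parallel}^2\ge1/2$ is fixed, and $\ip{\w,\z}=\kappa s$. By rotational invariance, given $s$, the pair $(\w,\z)$ is uniform among pairs in $U^\perp$ with this Gram matrix. Let $\mathrm{err}'$ be the conditional error probability of $\hat s_j$, and let $L=\lceil D/2\rceil$. We show that, under this conditioning,
\begin{equation}\label{eq:one}
\mathcal I:=I(\Pi;\z\mid\w)+I(\Pi;\w\mid\z)\ge\tfrac L{12}(1-2\,\mathrm{err}')_+^2.
\end{equation}
The lemma follows from \eqref{eq:ds}, \eqref{eq:one} and Jensen's inequality.

\paragraph{Embedding set disjointness.} Note that $L+3\le\dim U^\perp$. For $\ub,\vb\in\{0,1\}^L$ define, in $L+3$ coordinates of $U^\perp$,
\[
\w(\ub)=\frac{(\ub,\,1,\,\sqrt{L-\norm\ub^2},\,0)}{\sqrt{L+1}},\qquad
\z(\vb)=\kappa\sqrt{L+1}\,(2\vb,\,-1,\,0,\,t_\vb).
\]
Here $t_\vb\ge0$ is chosen so that $\norm{\z(\vb)}=\norm\z$, which is possible because $\kappa^2(L+1)(4L+1)<1/2$. We have $\ip{\w(\ub),\z(\vb)}=\kappa(2\ip{\ub,\vb}-1)$. Let $\Ob$ be a uniform orthogonal map of $U^\perp$. The pair $(\Ob\w(\ub),\Ob\z(\vb))$ has the law of $(\w,\z)$ given $s=-1$ if $\ip{\ub,\vb}=0$, and given $s=1$ if $\ip{\ub,\vb}=1$.

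Draw the pairs $(u_l,v_l)$ independently and uniformly from $\{00,01,10\}$, and generate $\Pi$ from the embedded pair. Then
\[
I(\Pi;\vb\mid\ub,\Ob)\le H(\Pi\mid\w,s=-1)-H(\Pi\mid\w,\z,s=-1)\le2I(\Pi;\z\mid\w),
\]
where the last step uses that $s$ is a uniform sign determined by $(\w,\z)$. The same holds with the two sides exchanged. Put $E'_l=(\Ob,v_{<l},u_{>l})$. The chain-rule argument of \eqref{eq:ds} gives
\begin{equation}\label{eq:ds2}
2\mathcal I\ge\sum_{l=1}^L\big[I(\Pi;v_l\mid u_l,E'_l)+I(\Pi;u_l\mid v_l,E'_l)\big].
\end{equation}

Given $E'_l$, let $P_{uv}$ be the law of $\Pi$ when $(u_l,v_l)$ is set to $(u,v)\in\{0,1\}^2$. The remaining bits $u_{<l}$ and $v_{>l}$ are conditionally independent, so the product form yields $P_{00}(\pi)P_{11}(\pi)=P_{01}(\pi)P_{10}(\pi)$. Hence the Hellinger distances satisfy $\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})$. By Lemma~\ref{lem:aux}(iii), the $l$-th term of \eqref{eq:ds2} is at least
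\[
\tfrac23\E\big[\mathsf h^2(P_{00},P_{01})+\mathsf h^2(P_{00},P_{10})\big]\ge\tfrac13\E\,\mathsf h^2(P_{00},P_{11})\ge\tfrac16\big(\E\,\mathrm{TV}(P_{00},P_{11})\big)^2.
\]
Finally, $\E P_{11}(\hat s_j=1)-\E P_{00}(\hat s_j=1)=1-2\,\mathrm{err}'$. This proves \eqref{eq:one}.\qed

\section{PROOF OF THEOREM~\ref{thm:track}}\label{app:track}
Let $\V(s)=\lambda I+\sum_{s'\le s}\x_{s'}\x_{s'}^\top$, and let $\A(s)$ be the public matrix after sample $s$. Let $M$ be the number of postings. Put $\V_m=\V(s_m)$ and
\[
\Sg_m=\V_m-\V_{m^-},\qquad\tilde\Sg_m=\sum_{s\in I_m}v_s\x_s\x_s^\top,\qquad\Hb_m=\A_{m^-}+\tilde\Sg_m,
\]
where the weights are those of update $m$. The numbers $a_s=\norm{\x_s}^2_{\V(s-1)^{-1}}$ lie in $[0,1]$ and satisfy $\sum_s\log(1+a_s)\le\gamma$. Therefore
\begin{equation}\label{eq:ell}
\sum_s\norm{\x_s}^2_{\V(s-1)^{-1}}\le2\gamma,\qquad\sum_s\norm{\x_s}^2_{\V(s)^{-1}}=\sum_s\frac{a_s}{1+a_s}\le\gamma.
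\end{equation}

\subsection{The good event and part (a)}
Let $\Gc$ be the event that
\begin{enumerate}
\item[(G1)] $(1-\epsilon)\V(s)\preceq\A(s)\preceq(1+\epsilon)\V(s)$ for all $s$;
\item[(G2)] $-\epsilon\V_m\preceq\tilde\Sg_m-\Sg_m\preceq\epsilon\V_m$ for all $m\le M$;
\item[(G3)] $M\le8q\gamma$.
\end{enumerate}
On $\Gc$, the norms defined by $\V_m$, $\A_m$ and $\Hb_m$ agree within a factor of $2$.

\begin{lemma}\label{lem:good}
For every constant $a$, a large enough $C_0$ gives $\Pp(\Gc)\ge1-n^{-a}$.
\end{lemma}
\begin{proof}
\emph{(G1).} Stop the stream at the first violation of (G1). Let $t=\sqrt{q/2}$, fix a sign, and put
\[
\Y_s=\pm t\,\V(s)^{-1/2}(\A(s)-\V(s))\V(s)^{-1/2}.
\]
Let $\Cb=\V(s)^{-1/2}\V(s-1)^{1/2}$ and $\ub=\V(s)^{-1/2}\x_s$, so that $\Cb\Cb^\top+\ub\ub^\top=I$. Let $w=1/p_s$ if $\x_s$ is posted, and $w=0$ otherwise. Then
\[
\Y_s=\Cb\Y_{s-1}\Cb^\top\pm t(w-1)\ub\ub^\top.
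\]
Condition on everything before the coin of sample $s$, and let $X=\pm t(w-1)\norm\ub^2$. If $p_s\in\{0,1\}$, then $X=0$. Otherwise (G1) at time $s-1$ gives $\norm\ub^2\le2p_s/q$. In either case $\E X=0$, $|X|\le1$ and $\E X^2\le\norm\ub^2$, so $\log\E e^X\le\norm\ub^2$. Lemma~\ref{lem:aux}(i) and monotonicity of the trace exponential give
\[
\E\tr e^{\Y_s}\le\tr\exp(\Cb\Y_{s-1}\Cb^\top+\ub\ub^\top).
\]
Let $\f$ be a unit eigenvector of the matrix in the last exponent. Since $\norm{\Cb^\top\f}^2+\ip{\ub,\f}^2=1$, Jensen's inequality bounds the exponential of its eigenvalue by $\f^\top\Cb e^{\Y_{s-1}}\Cb^\top\f+e\ip{\ub,\f}^2$. Summing over an eigenbasis and using $\Cb^\top\Cb\preceq I$, we get $\E\tr e^{\Y_s}\le\tr e^{\Y_{s-1}}+e$.

The final matrix $\Y$ thus has $\E\tr(e^\Y-I)\le en$. Its rank is at most $n$, so $\E e^{\lambda_{\max}(\Y)}\le5n$. By Markov's inequality for both signs, (G1) fails with probability at most $10ne^{-t\epsilon}$, where $t\epsilon=c_0^2h\sqrt{C_0/2}$.

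\emph{(G2).} Condition on the history through posting $m$, with (G1) holding so far. Let $\Bb_i=\V_m^{-1/2}\big(\sum_{s\in I_m^i}\x_s\x_s^\top\big)\V_m^{-1/2}$, and let $v^i$ be the weight of agent $i$. We have $\sum_i\Bb_i\preceq I$, and $\norm{\Bb_i}\le\tr\Bb_i\le2\pi_i/q$ whenever $\pi_i<1$. So the independent centered matrices $(v^i-1)\Bb_i$ have norm at most $2/q$ and total variance at most $2/q$. They act on a common subspace of dimension at most $n$. By Lemma~\ref{lem:aux}(ii), (G2) fails at $m$ with probability at most $2ne^{-q\epsilon^2/8}$. Take a union bound over $m\le n$.

\emph{(G3).} On (G1), \eqref{eq:ell} gives $\sum_sp_s\le4q\gamma$. Conditioning one sample at a time shows that $\E\exp(M-(e-1)\sum_sp_s)\le1$. So (G1) holds and (G3) fails with probability at most $e^{-q\gamma}$.
\end{proof}

We now prove (a). The difference $m-m^-$ equals $2^j$ for at most $M/2^j$ values of $m\le M$. Hence
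\[
\sum_{m\le M}\dim\Sc_m\le\sum_{m\le M}(m-m^-)\le hM.
\]
Each dimension costs the server and each participant $\Oc(h)$ numbers of $\Oc(h)$ bits. Each posting takes $\Oc(b+h)$ bits, and everyone can compute $p_s$ from it. While (G1) holds, \eqref{eq:ell} bounds the conditional expected number of participants in an update by $\min\{N,N/r+2q\gamma\}$. Off $\Gc$ the cost is at most $bn^{\Oc(1)}$, which is negligible in expectation by Lemma~\ref{lem:good}. Part (a) follows from (G3).

\subsection{One update}
Throughout this subsection we work on $\Gc$. Let $\Pb_m$ be the $\Hb_m$-orthogonal projection onto $\Sc_m$. Define
\[
\Lb_m=I-\Pb_m\Hb_m^{-1}\tilde\Sg_m,\qquad\Q(a,a')=\V_a-\V_a\V_{a'}^{-1}\V_a\quad(a\le a').
\]
Note that $0\preceq\Q(a,a')\preceq\V_a$. Without noise, an exact ridge update would map an error $\e$ to $\V_m^{-1}\V_{m^-}\e$, while ours maps it to $\Lb_m\e$.

\begin{lemma}\label{lem:update}
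For every $\e$,
\[
\norm{\Lb_m\e-\V_m^{-1}\V_{m^-}\e}_{\V_m}\le h^{-1}\norm\e_{\V_{m^-}}.
\]
If $r=1$, the right side can be replaced by $h^{-1}\norm\e_{\Q(m^-,m)}$. In all cases, $\norm{\Lb_m\e}_{\V_m}\le(1+1/h)\norm\e_{\V_{m^-}}$.
\end{lemma}
\begin{proof}
Drop the subscript $m$, write a subscript $-$ for $m^-$, and put $\Q=\Q(m^-,m)$. Let $\ub^\circ=-\V^{-1}\Sg\e$ and $\e^\circ=\e+\ub^\circ=\V^{-1}\V_-\e$. Direct calculation gives
\begin{equation}\label{eq:exact}
\V_-\ub^\circ+\Sg\e^\circ=\mathbf 0,\qquad\norm{\ub^\circ}_{\V_-}^2+\norm{\e^\circ}_\Sg^2=\norm\e_\Q^2,\qquad\norm{\e^\circ}_\V\le\norm\e_{\V_-}.
\end{equation}
With $\ub^1=-\Hb^{-1}\tilde\Sg\e$, we have
\[
\Lb\e-\e^\circ=\Pb(\ub^1-\ub^\circ)-(I-\Pb)\ub^\circ.
\]

For the first term, \eqref{eq:exact} gives $\Hb(\ub^\circ-\ub^1)=(\A_--\V_-)\ub^\circ+(\tilde\Sg-\Sg)\e^\circ$. By (G1) and (G2),
\[
\norm{\Pb(\ub^1-\ub^\circ)}_\V\le C\epsilon\norm\e_\Q+C\epsilon\norm\e_{\V_-}.
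\]
When $r=1$ we have $\tilde\Sg=\Sg$, and the last summand is absent.

For the second term, let $\w$ be the component of $\ub^\circ$ that is $\A_-$-orthogonal to $\Sc$. Since $\Pb$ gives the best approximation from $\Sc$ in the $\Hb$-norm, $\norm{(I-\Pb)\ub^\circ}_\V\le C\norm\w_\A$. By the definition of $\Sc$, we have $\ip{\w,\z_j}=0$ for $m^-<j\le m$. Thus $\norm\w_\A=\norm\w_{\A_-}$, and (G1) yields
\[
\norm\w_\Sg^2=\norm\w_\V^2-\norm\w_{\V_-}^2\le\Big(\frac1{1-\epsilon}-\frac1{1+\epsilon}\Big)\norm\w_{\A_-}^2\le3\epsilon\norm\w_{\A_-}^2.
\]
Using \eqref{eq:exact} and the Cauchy--Schwarz inequality,
\[
\norm\w_{\A_-}^2=\w^\top\A_-\ub^\circ=\w^\top(\A_--\V_-)\ub^\circ-\w^\top\Sg\e^\circ\le C\sqrt\epsilon\,\norm\w_{\A_-}\norm\e_\Q.
\]
So the second term has $\V$-norm at most $C\sqrt\epsilon\norm\e_\Q$. Since $\sqrt\epsilon=c_0/h$, a small $c_0$ gives the first two claims. The third follows from the last inequality in \eqref{eq:exact}.
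\end{proof}

Put $\e_m=\tb_m-\tb_*$, $\xib_m=\sum_{s\in I_m}v_s\eta_s\x_s$, and $\zb_m=\e_m-\Lb_m\e_{m^-}$, with $\zb_0=\e_0$. The \emph{chain} of $m$ is $0=m_0<\dots<m_l=m$, where $m_{j-1}=m_j^-$ and $l\le h$. Unrolling along it gives
\begin{equation}\label{eq:chain}
\e_m=\sum_{j=0}^l\Lb_{m_l}\cdots\Lb_{m_{j+1}}\zb_{m_j}.
\end{equation}
By Lemma~\ref{lem:update}, each product has norm at most $(1+1/h)^h<3$ as a map from $\norm\cdot_{\V_{m_j}}$ to $\norm\cdot_{\V_m}$. Also $\norm{\zb_0}_{\V_0}\le\sqrt\lambda$.

\begin{lemma}\label{lem:solve}
If $C_1$ is large enough, then $\zb_m=\Pb_m\Hb_m^{-1}\xib_m+\rb_m$ with $\norm{\rb_m}_{\V_m}\le C$, for $1\le m\le M$.
\end{lemma}
\begin{proof}
The exact minimizer of \eqref{eq:obj} is
\[
\ub^*=\Pb_m\Hb_m^{-1}\Big(\xib_m+\sum_{s\in I_m}v_s\omega_s\x_s-\tilde\Sg_m\e_{m^-}\Big).
\]
For any numbers $t_s$, Cauchy--Schwarz gives $\norm{\sum v_st_s\x_s}^2_{\Hb_m^{-1}}\le\sum v_st_s^2$. Since $v_s\le r\le n$, the term with $\omega_s$ has $\Hb_m$-norm at most $1$, and the term with $\xib_m$ has $\Hb_m$-norm at most $2n$. It remains to show that the inner loop ends with $\norm{\ub-\ub^*}_{\A_m}\le1$.

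We use induction on $m$. By the inductive hypothesis and \eqref{eq:chain}, $\norm{\tb_{m^-}}\le Chn$. Hence $\norm{\ub^*}^2_{\Hb_m}\le F_m(\mathbf 0)\le n^{\Oc(1)}$. In the basis $(\f_j)$, the loop is gradient descent on $F_m/2$ with unit step. The Hessian $(\f_j^\top\Hb_m\f_{j'})$ has spectrum in $[1/2,3/2]$ by (G1) and (G2). Without clipping, each iteration therefore at least halves $\norm{\ub-\ub^*}_{\A_m}$ and adds a rounding error of at most $N\sqrt n\,n^{-3}\le1/4$. All iterates and messages are then bounded by $n^{\Oc(1)}$, with an exponent independent of $C_1$. For large $C_1$, clipping never occurs and the final distance is at most $1$.
\end{proof}

\subsection{Part (b)}
Condition on the given $\sigma$-field, which determines $\Gc$, the weights and all the matrices. Assume $\Gc$ and fix $m$. In \eqref{eq:chain}, the terms $\zb_0$ and $\rb_{m_j}$ contribute at most $C(\sqrt\lambda+h)\norm\x_{\A_m^{-1}}$ to $|\ip{\x,\e_m}|$. The rest is $\sum_{j\ge1}\ip{\ab_j,\xib_{m_j}}$ for fixed vectors $\ab_j$. The norm bound after \eqref{eq:chain} gives, by duality, $\norm{\ab_j}_{\Hb_{m_j}}\le C\norm\x_{\A_m^{-1}}$. The blocks of a chain are disjoint, so the squared coefficients of the $\eta_s$ sum to
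\[
\sum_j\sum_{s\in I_{m_j}}v_s^2\ip{\ab_j,\x_s}^2\le r\sum_j\norm{\ab_j}^2_{\Hb_{m_j}}\le Crh\norm\x^2_{\A_m^{-1}}.
\]
Hoeffding's inequality and a union bound over $m\le n$ prove (b).

\subsection{Part (c)}
\paragraph{A deterministic bound.} Work on $\Gc$. For $m>M$, let $\V_m$ be the final value of $\V(s)$. For $0\le j\le h$, define
\[
\Phi_j=\sum_{0\le a\le M,\ 2^j\mid a}\norm{\e_a}^2_{\Q(a,a+2^j)},\qquad Z_j=\sum_{1\le m\le M,\ m-m^-=2^j}\norm{\zb_m}^2_{\V_m},\qquad Z=\sum_jZ_j.
\]
Since $M<2^h$, we have $\Phi_h\le\lambda$.

Let $j\ge1$, let $a$ be a multiple of $2^j$, and put $m=a+2^{j-1}$ and $a'=a+2^j$, so that $m^-=a$. Expanding the definition of $\Q$ gives the identity
\[
\norm{\e_a}^2_{\Q(a,a')}=\norm{\e_a}^2_{\Q(a,m)}+\norm{\V_m^{-1}\V_a\e_a}^2_{\Q(m,a')}.
\]
If $m\le M$, then Lemma~\ref{lem:update} with $r=1$, together with $\Q(m,a')\preceq\V_m$ and $\Q(a,m)\preceq\Q(a,a')$, gives
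\[
\norm{\e_m-\V_m^{-1}\V_a\e_a}_{\Q(m,a')}\le h^{-1}\norm{\e_a}_{\Q(a,a')}+\norm{\zb_m}_{\V_m}.
\]
Summing over $a$ with Minkowski's inequality,
\[
\sqrt{\Phi_{j-1}}\le(1+1/h)\sqrt{\Phi_j}+\sqrt{Z_{j-1}}.
\]
Iterating over the $h$ levels yields $\Phi_0\le C(\lambda+hZ)$.

The samples with $m(s)=a$ have Gram matrix $\V_{a+1}-\V_a$. Before the last of them, $\A(s)=\A_a$. So (G1) and $\lambda\ge1$ give $\V_{a+1}\preceq\frac{1+\epsilon}{1-\epsilon}\V_a+I\preceq3\V_a$. Diagonalizing $\V_a$ and $\V_{a+1}$ simultaneously shows that $\V_{a+1}-\V_a\preceq3\Q(a,a+1)$. Hence
\[
\sum_s\ip{\x_s,\e_{m(s)}}^2\le3\Phi_0\le C(\lambda+hZ).
\]
By \eqref{eq:chain}, also $\lambda\norm{\e_m}^2\le\norm{\e_m}^2_{\V_m}\le C(\lambda+hZ)$ for every $m$. Lemma~\ref{lem:solve} gives
\[
Z\le CM+C\sum_{m\le M}\norm{\xib_m}^2_{\V_m^{-1}}.
\]

\paragraph{The noise.} For $1\le m<2^h$, say that sample $s$ \emph{joins} block $m$ if $m^-\le m(s)<m$. This is known before $\eta_s$ is drawn. Each sample joins at most $h$ blocks, one for each value of $m-m^-$. For $m\le M$, the samples that join block $m$ are exactly $I_m$.

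Track the partial sum of $\eta_s\x_s$ over a block, and measure its squared norm with respect to $\V(s)^{-1}$, where $s$ is the latest sample to join. Since $\V(s)$ increases, a new sample raises this quantity by at most $\norm{\x_s}^2_{\V(s)^{-1}}$ in conditional expectation. By \eqref{eq:ell},
\[
\E\sum_{m\le M}\norm{\xib_m}^2_{\V_m^{-1}}\le h\gamma.
\]
Together with (G3), this gives $\E[Z;\Gc]=\Ot(\gamma)$.

\paragraph{The complement of $\Gc$.} We always have $I\preceq\A_{m^-}\preceq\A_m$. In the basis $(\f_j)$, an inner iteration therefore applies a map of norm at most one and adds a sum of clipped messages. So $\norm{\tb_m}\le n^{\Oc(C_1)}$ on every run. By Lemma~\ref{lem:good} with $a$ large, the complement of $\Gc$ contributes $\Oc(1)$ to the expectation in (c).\qed

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}
The cost bounds follow from Theorem~\ref{thm:track}(a), since at most $h$ copies are run. Call the step $(t,i)$ \emph{stale} if some agent $i'<i$ posts its sample of round $t$, and \emph{fresh} otherwise. At a fresh step, the agent acted on the very state that precedes its sample in the stream. Each posting makes fewer than $N$ steps stale, so stale steps contribute $\Ot(\gamma N)$ to $R_T$.

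\paragraph{DisDN-UCB.} Draw all coins, and the rewards of all arms at all steps, in advance. Fix a layer $l$. Let $\mathcal F_l$ be generated by the coins and the whole history of layers $1,\dots,l-1$. Those layers evolve without reference to the higher ones. They claim a step before looking at its rewards, and they never look at the rewards of other steps. So, given $\mathcal F_l$, the rewards of the unclaimed steps are independent across steps and keep their original laws.

The test in layer $l$ uses $\A^l$ but not $\tb^l$, and the probabilities $p_s$ and $\pi_i$ do not involve rewards. Hence $\mathcal F_l$ determines the steps and arms given to layer $l$, and Theorem~\ref{thm:track}(b) applies. Take a union bound over the layers and the at most $Kn$ arms. Except with probability $\Oc(h/n^2)$, all the good events and all the confidence intervals hold. The exception contributes $\Oc(1)$ to the regret.

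When they hold, the best arm is never removed, and every survivor of layer $l$ has gap at most $4\cdot2^{-l}$. A discarded sample has gap at most $2/n$. A sample given to layer $l$ has gap at most $8\cdot2^{-l}<8\beta\norm\x_{(\A^l)^{-1}}$. By (G1), \eqref{eq:ell} and Cauchy--Schwarz, the fresh steps contribute at most
\[
2+8\beta\sqrt{4hn\gamma}=\Ot\big(\sqrt{(\lambda+r)\gamma n}\big).
\]

\paragraph{DisDN-LD.} Let $p$ maximize \eqref{eq:ld}, and put $\Sg_p=\E_p\,\x\x^\top$. First, $\tr(\Gb_p^{-1}\Sg_p)\le\bar K$. The bound $K$ holds because $\Sg_p$ has rank at most $K$. For the bound $2\gamma$, take expectations in \eqref{eq:ell} for $n$ i.i.d.\ draws from $p$, and use $\E[\V(s-1)^{-1}]\succeq(\lambda I+n\Sg_p)^{-1}$.

Let $\x^*$ be the best arm. First-order optimality of $p$ gives
\[
\ip{\tb_m,\x^*}+\alpha^{-1}\norm{\x^*}^2_{\Gb_p^{-1}}\le\E_p\ip{\tb_m,\x}+\bar K/\alpha.
\]
The conditional expected gap is therefore at most
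\[
\frac{\bar K}\alpha-\frac1\alpha\norm{\x^*}^2_{\Gb_p^{-1}}+\big(\norm{\x^*}_{\Gb_p^{-1}}+1\big)\norm{\e_m}_{\Gb_p}\le\frac{\bar K+1}\alpha+\frac\alpha2\norm{\e_m}^2_{\Gb_p}.
\]
Reveal the actions of a round in stream order. Whether step $s$ is fresh is then known before its arm is drawn. If it is fresh, then $m=m(s)$, and $\norm{\e_m}^2_{\Gb_p}$ is the conditional expectation of the $s$-th term in Theorem~\ref{thm:track}(c). So the fresh steps contribute at most
\[
n(\bar K+1)/\alpha+\alpha\,\Ot(\lambda+\gamma)=\Ot\Big(\sqrt{\bar K(\lambda+\gamma)n}\Big).\tag*{\qed}
\]

\section{PROOFS OF THE COROLLARIES}\label{app:cor}
\paragraph{Corollary~\ref{cor:lin}.} The upper bounds are Theorem~\ref{thm:main} with $\lambda=r=1$. Since $T\ge d^2$, Theorem~\ref{thm:lb1} gives $R_T\ge cN\sqrt{dT/N_B}$. So regret at most $\Lambda\sqrt{dNT}$ forces $N_B=\Omega(N/\Lambda^2)$. If $\Lambda/\sqrt N$ is small enough, then $N_B\ge2$, and $B\ge d(N_B-1)=\Omega(dN/\Lambda^2)$. Under the same condition, Theorem~\ref{thm:lb2} forces the average agent to send or hear $\Omega(dk)$ bits on some instance. This costs $\Omega(dk)$ under broadcast and $\Omega(dNk)$ point-to-point.

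\paragraph{Corollary~\ref{cor:curve}.} The lower bounds are Theorems~\ref{thm:lb2} and~\ref{thm:lb1}. In the first range, each agent runs DisDN-UCB alone. In the second, take $\lambda=1$ and $r=\max\{1,h^{C'}dN/B\}$, for a large constant $C'\le C$. Then $r\le N$, the cost $\Ot(d^2+dN/r)$ is at most $B$, and the regret is $\Ot(\sqrt{rdNT})$.

\paragraph{Corollary~\ref{cor:mat}.} The feature map is H\"older continuous, so $b=\Oc(\log n)$. Split each feature vector as $\x=\x'+\x''$, with $\x'$ in the subspace of Lemma~\ref{lem:aux}(iv) and $\x''$ orthogonal to it. Since $\x\x^\top\preceq2\x'\x'^\top+2\x''\x''^\top$,
\[
\gamma\le CD\log(1+2n)+CnD^{-2\nu/p}/\lambda=\Ot(D).
\]
Theorem~\ref{thm:main} now gives the upper bounds.

For the lower bounds, let $a=\nu+p/2$. For an integer $D'\ge1$, place $2D'$ disjoint smooth bumps of width $w=\Theta(D'^{-1/p})$ in the cube, with heights $\pm\mu_j$. Their sum has $L^2$ norm at most $C\norm\mub_\infty$, and $H^{\lceil a\rceil}$ norm at most $C\norm\mub_\infty w^{-\lceil a\rceil}$. By interpolation, its $H^a$ norm is at most $C\norm\mub_\infty w^{-a}$. So $\Uc$ is $(D',cD'^{-a/p})$-rich.

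Since $nD^{-a/p}=\Theta(\sqrt{Dn})$, Theorem~\ref{thm:lb1} with $D'=D$ gives regret $\Omega(\sqrt{Dn})$. Next take $D'=\lfloor D/(C'\Lambda)^{p/a}\rfloor$ with $C'$ large. The hypothesis on $N$ ensures $D'\ge1$. The first term in the bound of Theorem~\ref{thm:lb1} then exceeds $\Lambda\sqrt{Dn}$, so the second cannot. Thus $N_B\ge cND'/(\Lambda^2D)\ge2$, and $B\ge D'(N_B-1)\ge DN/(C\Lambda^C)$.\qed

\section{AUXILIARY LEMMAS}
\begin{lemma}\label{lem:aux}
The following results are known.
\begin{enumerate}
\item[(i)] \citep[Corollary 3.4.2]{tropp} For a fixed symmetric $\Y$ and a bounded random symmetric $\mathbf X$, we have $\E\tr e^{\Y+\mathbf X}\le\tr\exp(\Y+\log\E e^{\mathbf X})$.
\item[(ii)] \citep[Theorem 6.1.1]{tropp} Let $\mathbf X_i$ be independent, centered, symmetric $n\times n$ matrices with $\norm{\mathbf X_i}\le L$ and $\norm{\sum_i\E\mathbf X_i^2}\le v$. Then $\Pp(\norm{\sum_i\mathbf X_i}\ge t)\le2n\exp\big(-\frac{t^2/2}{v+Lt/3}\big)$.
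\item[(iii)] \citep{bjks} The Hellinger distance, defined by $\mathsf h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$, is a metric, and $\mathrm{TV}\le\sqrt2\,\mathsf h$. If $X$ is a uniform bit and $\Pi\sim P_X$, then $I(X;\Pi)\ge\mathsf h^2(P_0,P_1)$.
\item[(iv)] \citep[Example 2.6 and Theorem 5.4]{kanagawa} The reproducing kernel Hilbert space of the Mat\'ern-$\nu$ kernel on $[0,1]^p$ is the Sobolev space $H^{\nu+p/2}$, with an equivalent norm. Every feature vector lies within $CD^{-\nu/p}$ of the span of the feature vectors of a regular grid of $\Theta(D)$ points.
\end{enumerate}
\end{lemma}

\end{document}
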